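# How large must scenario groups be in two-stage stochastic standard quadratic optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage stochastic standard quadratic problem can be bounded from below by splitting its scenarios into groups and solving one problem per group. We ask how large the groups must be. Suppose that the data lie in $[0,1]$, that there are $n_1$ first-stage and $n_2$ second-stage variables, and that $n_1$, $n_2$ and $1/\varepsilon$ exceed an absolute constant. Then random groups with size of order
$$\varepsilon^{-2}\,\ln n_1\,\ln\min\{1/\varepsilon,\ \ln n_2\}$$
leave an expected gap of at most $\varepsilon$, without convexity and for any number of scenarios. A random rounding of a group solution is $\varepsilon$-optimal in expectation, although the solution itself need not be. If $\min\{1/\varepsilon,\ln n_2\}\le\exp\sqrt{\ln n_1}$, this order is necessary for every method based on independently sampled scenarios. If also $\varepsilon\ge n_1^{-1/10}$, it is necessary even when the groups are optimized, weighted and overlapping.

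**Keywords:** Stochastic optimization; Standard quadratic problem; Scenario grouping; Sample average approximation

## 1. Background and motivating examples

Bomze, Gabl, Maggioni, & Pflug (2022) introduced the *two-stage stochastic standard quadratic optimization problem* (2(St)³QP)
$$z(P):=\min\Big\{f_P(x):=\int g(x,\xi)\,dP(\xi)\ :\ x\in\mathbb R^{n_1}_+,\ e^\top x\le1\Big\},\tag{1}$$
where
$$g(x,\xi):=x^\top Ax+\min\{2y^\top Bx+y^\top Cy\ :\ y\in\mathbb R^{n_2}_+,\ e^\top y=1-e^\top x\}.$$
The symmetric matrix $A$ is known, and the scenario $\xi=(B,C)$, with $C$ symmetric, has distribution $P$. No definiteness is assumed. We call an instance *normalized* if all entries of $A,B,C$ lie in $[0,1]$. Since $(x,y)$ ranges over a standard simplex, bounded data can be normalized by a shift and a scaling.

One of the lower bounds in that paper averages the optimal values of small groups of scenarios. Its Section 5.4 examines by experiment how the gap depends on the group size, and how much it varies between random groupings. Here we answer the corresponding worst-case question.

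**Notation.** We write $e$ and $E$ for the all-ones vector and matrix, $e_i$ for a unit vector, $\Delta^n$ for the standard simplex in $\mathbb R^n$, and $[a:b]$ for $\{a,\dots,b\}$. For $u\in\Delta^n$ and an index set $T$, put $u(T):=\sum_{i\in T}u_i$. The point mass at $\xi$ is $\delta_\xi$, and $P\phi:=\int\phi(\xi)\,dP(\xi)$. Entropy and mutual information $I(\cdot\,;\cdot)$ use natural logarithms.

**Example 1.** Take a normalized instance with $A=E$ and $C=E$. For fixed $e^\top x$ the objective is concave, and one of the $n_1$ points $e_i/2$ is optimal for each distribution. A union bound shows that random groups with size of order $\varepsilon^{-2}\ln n_1$ suffice.

**Example 2.** An investor buys $n$ established assets now and $n$ new ones later, and minimizes a quadratic risk. Now $A$ can reward diversification, and the argument of Example 1 is lost. Our results show that, for large $n$ and random groups of size $k\ge\ln^2n$, the worst expected gap over normalized instances with $n_1=n_2=n$ has exact order
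$$\sqrt{\frac{\ln n\,\ln\ln n}{k}}.$$

Section 2 collects basic facts and earlier work. Section 3 states the main theorem and derives the properties of $g$ that we need. Sections 4 and 5 prove the upper and lower bounds on the gap, and Section 6 concludes. Throughout, group problems are solved to global optimality: the results concern their size, not the time needed to solve them.

## 2. Bounds from scenario groups: basic facts

The function $z$ is a minimum of linear functions of $P$, so it is concave. Hence a *dissection* $P=\sum_i\lambda_iP^{(i)}$ into a convex combination of probability measures gives the lower bound $\sum_i\lambda_iz(P^{(i)})\le z(P)$. Its *group size* is the largest number of atoms of a $P^{(i)}$.

Let $\Xi=(\xi_1,\dots,\xi_k)$ be an independent sample from $P$, with empirical measure $\hat P_k$, and put
$$\operatorname{gap}_k(P):=z(P)-\mathbb E\,z(\hat P_k)\ge0 .$$
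This is the bias of the sample average approximation. For finitely supported $P$ it is also the gap of the dissection $P=\mathbb E\hat P_k$.

Group bounds go back to Birge (1982) and were developed by Sandıkçı, Kong, & Schaefer (2013) and Maggioni & Pflug (2016). Random partitions are studied by Bakir, Boland, Dandurand, & Erera (2020), and optimized ones by Ryan, Ahmed, Dey, & Rajan (2016). Maggioni & Spinelli (2026) give a survey.

For Lipschitz costs, the general theory of sampling asks for about $n_1/\varepsilon^2$ scenarios (Shapiro & Nemirovski, 2005). Smaller bounds are known under budget constraints with further structure (Bugg & Aswani, 2021) and under convexity (Liu & Tong, 2024). Closest to our question, Guigues, Juditsky, & Nemirovski (2017) show for *convex* problems that the sampled optimal value can be accurate almost independently of the dimension, even when the sampled solution is poor. Their proof linearizes at a true minimizer, which gives no lower bound in (1).

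In (1) the recourse depends on $x$ only through $Bx$ and $e^\top x$. The covering numbers of Zhang (2002) therefore lead to uniform convergence with about $\varepsilon^{-2}\ln n_1\ln n_2$ scenarios, up to further logarithmic factors. Section 5.3 shows that uniform convergence cannot avoid the product $\ln n_1\ln n_2$.

We use three standard inequalities (Hoeffding, 1963; Boucheron, Lugosi, & Massart, 2013).

- **(F1)** If a function $F$ of independent variables changes by at most $a_i$ when the $i$th variable changes, then $\operatorname{Var}F\le\frac14\sum a_i^2$ and $\Pr(\pm(F-\mathbb EF)\ge t)\le\exp(-2t^2/\sum a_i^2)$.
- **(F2)** If $Z$ is the centered mean of $l$ values drawn without replacement from a list in $[0,1]$, then $\mathbb E\exp(\lambda Z)\le\exp(\lambda^2/(8l))$. Hence $N$ such variables satisfy $\mathbb E\max_i|Z_i|\le\sqrt{\ln(2N)/(2l)}$.
- **(F3)** If $Y$ takes finitely many values and $\mathbb E\exp F(y,\Xi)\le1$ for each fixed $y$, then $\mathbb EF(Y,\Xi)\le I(Y;\Xi)$. This follows from the variational formula for relative entropy.

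The next lemma is also standard; compare Hoeffding (1963) and Mak, Morton, & Wood (1999).

**Lemma 1.** *(i) For fixed $\omega\in\Delta^k$ we have $\mathbb E\,z(\sum_s\omega_s\delta_{\xi_s})\le\mathbb E\,z(\hat P_k)$. In particular, $\operatorname{gap}_k$ is nonincreasing in $k$.*

*(ii) Let $P$ be uniform on $S\ge k$ scenarios, and let $P_\Gamma$ be uniform on a uniformly random $k$-subset $\Gamma$ of them. Then $\mathbb E\,z(P_\Gamma)\ge\mathbb E\,z(\hat P_k)$.*

**Proof.** The left side in (i) is concave and symmetric in $\omega$, so it is largest at $e/k$. For (ii), sample $k$ indices with replacement, and complete the set of sampled indices uniformly at random to a $k$-set $\Gamma$. By symmetry, $\Gamma$ is uniform and $\mathbb E[\hat P_k\mid\Gamma]=P_\Gamma$. Apply Jensen's inequality. □

## 3. The group size in 2(St)³QP

### 3.1. Main result

Put
$$\kappa:=\varepsilon^{-2}\,\ln n_1\,\ln\min\{1/\varepsilon,\ln n_2\}.$$
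A *sampling procedure* is any possibly randomized rule that sees $A$ and $\Xi$. If it outputs a number $\zeta$, its error is $\mathbb E|\zeta-z(P)|$. If it outputs a first-stage decision $x$, its error is $\mathbb Ef_P(x)-z(P)$.

**Theorem 1.** *There are absolute constants $c_0,c_1,N_0>0$ such that the following holds for $n_1,n_2,1/\varepsilon\ge N_0$. All instances are normalized and have dimensions $n_1,n_2$.*

*(a) If $k\ge c_1\kappa$, then every instance has $\operatorname{gap}_k(P)\le\varepsilon$. Moreover, Algorithm 1 below, with $M$ the least power of two that is at least $2/\varepsilon$, has error at most $\varepsilon$.*

*(b) Suppose that $k\le c_0\kappa$ and*
$$\min\{1/\varepsilon,\ln n_2\}\le\exp\sqrt{\ln n_1}.\tag{2}$$
*Then some instance has $\operatorname{gap}_k(P)>\varepsilon$. Moreover, every sampling procedure of either kind has error greater than $\varepsilon$ on some instance.*

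*(c) Under the hypotheses of (b), suppose also that $\varepsilon\ge n_1^{-1/10}$. Then there is an instance with $\lfloor\sqrt{n_1}\rfloor$ equiprobable scenarios such that $z(P')<z(P)-\varepsilon$ for every probability measure $P'$ carried by at most $k$ of them. In particular, every dissection with group size at most $k$ has gap greater than $\varepsilon$.*

Condition (2) holds for all $\varepsilon$ when $n_2\le\exp\exp\sqrt{\ln n_1}$. For large $n_1$, this covers every polynomial growth of $n_2$.

The rate in Example 2 follows by taking $\varepsilon$ to be suitable constant multiples of $\sqrt{\ln n\ln\ln n/k}$. For large $n$ we then have $1/\varepsilon\ge(\ln n)^{1/3}$, so $\kappa$ has order $\varepsilon^{-2}\ln n\ln\ln n$.

### 3.2. Properties of the scenario cost

Consider a normalized instance and put $n:=n_1+1$. Identify $x$ with $w=(x,w_n)\in\Delta^n$, where $w_n=1-e^\top x$. Substituting $y=w_nv$ gives
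$$g(w,\xi)=\min_{v\in\Delta^{n_2}}w^\top Q^vw,\qquad Q^v:=\begin{bmatrix}A&B^\top v\\ v^\top B&v^\top Cv\end{bmatrix}.\tag{3}$$
All entries of $Q^v$ lie in $[0,1]$.

For $X\in[1:n]^m$, put $W(X):=\frac1m\sum_ie_{X_i}$. For even $m$, let $U$ be a uniformly random subset of $[1:m]$ of size $m/2$, and let $X_U$ be the corresponding subsequence. Define
$$D_m(X,\xi):=g(W(X),\xi)-\mathbb E_U\,g(W(X_U),\xi)+\frac1m .$$
Finally, put $\Lambda:=\ln(2n_2+2)$ and $b_m:=\min\{2,\,8\sqrt{\Lambda/m}\}$.

Part (i) below is the grid estimate of Bomze & de Klerk (2002), in the probabilistic form of Nesterov (2003). Sampling without replacement is used in that setting by de Klerk, Laurent, & Sun (2015).

**Lemma 2.** *(i) If $X_1,\dots,X_m$ are independent with law $w$, then $\mathbb E\,g(W(X),\xi)\le g(w,\xi)+1/m$.*

*(ii) We have $0\le D_m\le b_m$.*

*(iii) Changing one entry of $X$ changes $D_m(X,\xi)$ by at most $4/m$.*

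**Proof.** Let $Q$ be symmetric with entries in $[0,1]$. In (i),
$$\mathbb E\,W(X)^\top QW(X)=\Big(1-\frac1m\Big)w^\top Qw+\frac1m\sum_iw_iQ_{ii}.$$
Take $Q=Q^v$ with $v$ optimal at $w$.

For (ii), fix $X$ and write $w=W(X)$ and $w'=W(X_U)$. Let $q_1$ and $q_2$ be the means of $Q_{X_iX_j}$ over $i=j$ and over $i\ne j$, respectively. Then $w^\top Qw=q_2+(q_1-q_2)/m$ and $\mathbb E_U\,w'^\top Qw'=q_2+2(q_1-q_2)/m$. Thus
$$|\mathbb E_U\,w'^\top Qw'-w^\top Qw|\le1/m.\tag{4}$$
Choosing $Q=Q^v$ optimal at $w$ gives $D_m\ge0$. Also $D_m\le2$, since $0\le g\le1$.

Next write $g=x^\top Ax+h(w)$, where $h(w)=\min_v(2w_nv^\top Bx+w_n^2v^\top Cv)$. Then
$$|h(w')-h(w)|\le2\|B(x'-x)\|_\infty+4|w'_n-w_n| .$$
The $n_2$ entries of $B(x'-x)$ and the number $w_n'-w_n$ are of the type in (F2), with $l=m/2$. Applying (4) to $x^\top Ax$, we obtain
$$D_m\le 2/m+6\sqrt{\Lambda/m}\le8\sqrt{\Lambda/m}.$$

For (iii), take any $w,w'\in\Delta^n$. The vector $Q(w+w')$ has entries in $[0,2]$, and $w-w'$ has sum zero. Hence $|w^\top Qw-w'^\top Qw'|\le\|w-w'\|_1$, so $g$ is 1-Lipschitz in the $\ell_1$ norm. Changing one entry of $X$ moves $W(X)$ by at most $2/m$. It moves $W(X_U)$ by at most $4/m$, and only for half of the sets $U$. □

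## 4. Upper bounds on the gap

### 4.1. Bounds by rounding a group solution

**Algorithm 1.** Rounded group solution.

> **Input:** $A$, the sample $\Xi$, and $M=2^J$ with $J\ge1$.
>
> 1. Compute a minimizer $\hat w\in\Delta^n$ of $f_{\hat P_k}$, chosen measurably.
> 2. Draw $X_1,\dots,X_M$ independently with law $\hat w$.
>
> **Output:** the decision $\tilde w=W(X_1,\dots,X_M)$.

**Theorem 2.** *Consider a normalized instance with any $n_1,n_2\ge1$. Put $L:=\ln(n_1+1)$ and $J_*:=\min\{J,\,8+\log_2\Lambda\}$. If $k\ge150^2M^2J_*L$, then*
$$\mathbb E\,z(\hat P_k)\le z(P)\le\mathbb Ef_P(\tilde w)\le\mathbb E\,z(\hat P_k)+\frac2M .$$

The proof follows the sampling error along roundings with $1,2,4,\dots,M$ draws. The increments $D_m$ are nonnegative, so their second moments are controlled by their means, and optimality of $\hat w$ keeps these means small. We charge each increment mainly for the information *shared by two roundings*. These charges telescope.

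Bounding sampling errors by mutual information is due to Russo & Zou (2016) and Xu & Raginsky (2017). Asadi, Abbe, & Verdú (2018) combined it with chaining. We need the following routine variant.

**Lemma 3.** *Let $Y$ take finitely many values, with $I(Y;\Xi)\le\iota$. Suppose that $|\phi|\le2$ and $\mathbb E\,P\phi(Y,\cdot)^2\le V$, where $\iota,V\ge0$. Then*
$$\mathbb E\,(P-\hat P_k)\phi(Y,\cdot)\le2\sqrt{V\iota/k}+4\iota/k .$$

**Proof.** Let $0<\lambda\le1/2$. Since $\exp t\le1+t+t^2$ for $|t|\le1$, the function
$$F(y,\Xi)=k\lambda(P-\hat P_k)\phi(y,\cdot)-k\lambda^2P\phi(y,\cdot)^2$$
satisfies the hypothesis of (F3). The expectation in question is therefore at most $\lambda V+\iota/(k\lambda)$. Take $\lambda=\min\{1/2,\sqrt{\iota/(kV)}\}$, passing to a limit if $V\iota=0$. □

**Proof of Theorem 2.** Only the last inequality needs proof. Given $\Xi$, let $X_1,X_2,\dots$ be independent with law $\hat w$. For $m\in\{1,2,4,\dots,M\}$ put
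$$W_m:=W(X_1,\dots,X_m),\qquad\gamma_m:=\mathbb E\,(P-\hat P_k)g(W_m,\cdot).$$
By Lemma 2(i),
$$z(P)\le\mathbb Ef_P(W_m)\le\mathbb E\,z(\hat P_k)+\frac1m+\gamma_m\le z(P)+\frac1m+\gamma_m.\tag{5}$$
It suffices to show $\gamma_M\le1/M$. Define $R:=\max_m(m\gamma_m+3)$, and note that $R\ge2$ by (5).

*Step 1: the increments.* Fix $m\ge2$. Put $X=(X_1,\dots,X_m)$ and $X'=(X_{m+1},\dots,X_{2m})$, and abbreviate $D_m(X,\cdot)$ to $D(X)$. Given $\Xi$, the point $W(X_U)$ has the law of $W_{m/2}$. Therefore
$$\gamma_m-\gamma_{m/2}=\mathbb E\,(P-\hat P_k)D(X).\tag{6}$$
By (5), the mean $\mu:=\mathbb E\,PD(X)=\mathbb Ef_P(W_m)-\mathbb Ef_P(W_{m/2})+1/m$ satisfies
$$\mu+1/m\le\gamma_m+3/m\le R/m.\tag{7}$$

*Step 2: shared information.* Let $H_m$ be the entropy of $(X_1,\dots,X_m)$, not conditioned on $\Xi$. Put
$$\ell_m:=\frac{I(X;X')}m=2\Big(\frac{H_m}m-\frac{H_{2m}}{2m}\Big).$$
Since $0\le H_m\le mL$, we have
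$$0\le\ell_m\le L,\qquad\sum_{m=2,4,\dots,M}\ell_m\le2L.\tag{8}$$

Draw $Y$ from the conditional law of $X'$ given $X$, independently of $\Xi$ given $X$. Then $(X,Y)$ has the same law as $(X,X')$, and $\Xi\to X\to Y$ is a Markov chain. Consequently,
$$I(Y;\Xi)\le I(Y;X)=m\ell_m,\qquad I((X,Y);\Xi)=I(X;\Xi)\le mL.$$
We split $D(X)$ into $D(Y)$ and $D(X)-D(Y)$. Lemma 2(ii) and (7) give $\mathbb E\,PD(Y)^2\le b_m\mu\le b_mR/m$. By Lemma 3,
$$\mathbb E\,(P-\hat P_k)D(Y)\le2\sqrt{Rb_m\ell_m/k}+4mL/k.\tag{9}$$

*Step 3: the remainder.* Fix $\xi$ and put $Z=D_m(X,\xi)-D_m(X',\xi)$. Given $\Xi$, this is a centered function of $2m$ independent variables. Lemma 2(iii) and (F1) give $\Pr(|Z|\ge t)\le2\exp(-mt^2/16)$. Integrating, $\mathbb EZ^4\le1024/m^2$.

For every $a>0$ we have $Z^2\le a|Z|+Z^4/a^2$. Also $|Z|\le D_m(X,\xi)+D_m(X',\xi)$. Take $a=8m^{-1/3}$ and integrate over $\xi$. Since $(X,Y)$ and $(X,X')$ have the same law,
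$$\mathbb E\,P\big(D(X)-D(Y)\big)^2\le16m^{-1/3}(\mu+1/m)\le16Rm^{-4/3}.$$
Lemma 3, applied to the pair $(X,Y)$, yields
$$\mathbb E\,(P-\hat P_k)\big(D(X)-D(Y)\big)\le8m^{-1/6}\sqrt{RL/k}+4mL/k.\tag{10}$$

*Step 4: summation.* All sums run over $m=2,4,\dots,M$. At most $4+\log_2\Lambda$ of these values satisfy $m\le16\Lambda$, and the remaining $b_m$ have sum less than 8. Hence $\sum b_m\le2J_*$. By (8) and the Cauchy–Schwarz inequality,
$$\sum\sqrt{b_m\ell_m}\le2\sqrt{J_*L}.$$
Furthermore, $8\sum m^{-1/6}<66$, and Lemma 3 gives $\gamma_1\le2\sqrt{L/k}+4L/k$. Combining these estimates with (6), (9) and (10), we find for each $m$ that
$$\gamma_m\le72\sqrt{\frac{RJ_*L}k}+\frac{16ML}k\le\frac{0.48\sqrt R+0.001}M.$$
Thus $R\le3.001+0.48\sqrt R$, which forces $R\le4$. It follows that $\gamma_M\le1/M$. □

For the $M$ in Theorem 1(a) we have $M<4/\varepsilon$ and $J_*=O(\ln\min\{1/\varepsilon,\ln n_2\})$. This proves Theorem 1(a).

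### 4.2. Random partitions

**Corollary 1.** *Let $M$ and $k$ be as in Theorem 2. Suppose that a normalized instance has $S$ equiprobable scenarios, where $k$ divides $S$. Partition them uniformly at random into groups of size $k$, and let $Z$ be the mean of the optimal group values. Then $Z\le z(P)$ always, $\mathbb EZ\ge z(P)-2/M$, and*
$$\Pr(|Z-\mathbb EZ|\ge t)\le2\exp(-St^2/8)\qquad\text{for all }t>0.$$

**Proof.** The first two claims follow from concavity, Lemma 1(ii) and Theorem 2. Generate the partition from a random permutation. A transposition changes at most two group values, each by at most $1/k$, so it changes $Z$ by at most $2/S$. The martingale that reveals the permutation one entry at a time therefore has increments bounded by $2/S$. Apply Azuma's inequality. □

The variation between random groupings is thus bounded in terms of the total number of scenarios alone.

## 5. Lower bounds on the gap

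Our instances share the following form. First-stage variables are indexed by pairs $(a,\sigma)$, where the *position* $a$ takes $N$ values. For $u\in\Delta^{n_1}$ put
$$\pi_a(u):=\sum_\sigma u_{a,\sigma},\qquad\nu(u):=\|\pi(u)\|_2^2-1/N\ge0.$$
For a parameter $0<\varrho\le1$, let
$$A_{(a,\sigma),(a',\sigma')}=1+\varrho\,(\mathbf 1[a=a']-1/N),\qquad C=E.$$
Each row of $B$ is either zero or equal to $\frac34e^\top-\mathbf 1_T^\top$ for an index set $T$. In the latter case we say that the scenario *offers* $T$. At least one row is zero. For $x=tu$ with $0\le t\le1$, we get
$$g(tu,\xi)=1-2t(1-t)\big(1+G(u,\xi)\big)+\varrho\,t^2\nu(u),\tag{11}$$
where the *gain* is
$$G(u,\xi):=\max\big\{0,\ \max_{T\text{ offered}}u(T)-\tfrac34\big\}\in[0,\tfrac14].$$
All data lie in $[-1,2]$. We calculate with these data and normalize at the end, which divides gaps and errors by 3. Thresholded maxima over a code were used by Feldman (2016) for convex problems.

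### 5.1. Bounds valid for all sampling procedures

We superimpose $J$ Reed–Solomon codes whose dimensions grow geometrically, as in priority encoding transmission (Albanese, Blömer, Edmonds, Luby, & Sudan, 1996). A single quadratic term penalizes ambiguous decoding in all of them. As a result, the sampling errors of the $J$ levels add up.

**Theorem 3.** *Let $J\ge1$ and $r\ge4$ be integers, $M=2^J$, $q=8M$, and $k\ge8M^2r\ln q$. There is a finite family of normalized instances with $n_1=q^{1+Jr}$, $n_2=q^M$ and common $A$ and $C$, such that, with*
$$\delta:=\frac J{1000}\sqrt{\frac{r\ln q}k},$$
*one member $P^0$ has $\operatorname{gap}_k(P^0)\ge\delta$, and every sampling procedure of either kind has error at least $\delta$ on some member.*

**Proof.** *Step 1: the instances.* Let $\mathbb F$ be the field with $q$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. The first-stage indices are $(a,\sigma_1,\dots,\sigma_J)$, with $a\in\mathbb F$ and $\sigma_j\in\mathbb F^r$. We take $N=q$ and $\varrho=1$. The second-stage indices are the polynomials $p(a)=\sum_ip_ia^i$ over $\mathbb F$ of degree less than $M$.

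A *block* is a pair $\beta=(j,i)$ with *level* $j\in[1:J]$ and $i\in[0:2^j-1]$. There are $2M-2$ blocks, and $\sum_\beta2^{-j}=J$. For $\alpha\in\mathbb F^r$ and $\tau\in\{\pm1\}$, the scenario $(\beta,\alpha,\tau)$ offers, in row $p$, the set
$$T_{j,\alpha,p}:=\{(a,\sigma):\alpha\cdot\sigma_j=p(a)\}$$
whenever $\deg p<2^j$ and $\chi(p_i)=\tau$. Its other rows are zero. We allow a procedure to see the labels $(\beta,\alpha,\tau)$.

Put $\eta:=\sqrt{8r\ln q/k}\le1/M$. For $\theta=(\theta_\beta)_\beta$ with $\theta_\beta\in\mathbb F^r$, define
$$P^\theta(\beta,\alpha,\tau):=\frac{4^{-j}}{16}\,q^{-r}\,\frac{1+2^j\eta\,\tau\,\chi(\alpha\cdot\theta_\beta)}2 .$$
Level $j$ has total probability $2^{-j}/16$. The remaining probability goes to a scenario with $B=0$. Define $P^0$ in the same way with $\eta$ replaced by zero. Finally, put
$$G_0:=\frac1{128}\sum_{j=1}^J2^{-j},\qquad z_0:=\frac{1-G_0}2,\qquad d:=\frac{J\eta}{256}.$$

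*Step 2: the optimal values.* Fix $u$. Call level $j$ *regular* if $\|\pi(u)\|_2^2\le2^{-j}/4$. Distinct polynomials $p,p'$ of degree less than $2^j$ agree at fewer than $2^j$ positions. At a regular level, therefore,
$$u(T_{j,\alpha,p}\cap T_{j,\alpha,p'})\le2^{j/2}\|\pi(u)\|_2\le\tfrac12 .$$
Hence, for each $\alpha$, at most one such $p$ has $u(T_{j,\alpha,p})>3/4$. If the level is regular and this $p$ exists, put $\psi_{(j,i)}(\alpha):=\chi(p_i)$. Otherwise put $\psi_{(j,i)}(\alpha):=0$. These functions depend only on $u$. Their Fourier coefficients
$$\hat\psi_\beta(\vartheta):=q^{-r}\sum_\alpha\psi_\beta(\alpha)\chi(\alpha\cdot\vartheta)$$
satisfy $\sum_\vartheta\hat\psi_\beta(\vartheta)^2\le1$ by Parseval's identity.

At a regular level the gain is at most $(1+\tau\psi_\beta(\alpha))/8$. At an irregular level it exceeds this quantity by at most $1/8$. If $j_0$ is the least irregular level, then $\nu(u)>2^{-j_0}/4-1/q\ge2^{-j_0}/8$. The irregular levels have total probability at most $2^{-j_0}/8\le\nu(u)$. Whether or not there are irregular levels, it follows that
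$$P^\theta G(u,\cdot)\le\bar G+\frac{\nu(u)}8,\qquad\bar G:=G_0+\frac\eta{128}\sum_\beta2^{-j}\hat\psi_\beta(\theta_\beta).$$
Here $\bar G\ge0$, because it is the expectation of a nonnegative quantity.

Insert this in (11). If $t\ge1/5$, the coefficient $t^2-t(1-t)/4$ of $\nu(u)$ is nonnegative, so $f_{P^\theta}(tu)\ge(1-\bar G)/2$. If $t<1/5$, then $f_{P^\theta}(tu)\ge1-\frac8{25}\cdot\frac54>\frac12$, and the same inequality holds. Thus
$$f_{P^\theta}(tu)\ge z_0-d+\frac\eta{256}\sum_\beta2^{-j}\big(1-\hat\psi_\beta(\theta_\beta)\big).\tag{12}$$

Conversely, let $u$ be uniform on the $q$ indices given by $\sigma_j=\sum_i\theta_{(j,i)}a^i$ for all $j$, and let $t=1/2$. Then $\nu(u)=0$, and the gain is $1/4$ whenever $\tau=\chi(\alpha\cdot\theta_\beta)$. Within a block of level $j$, this event has conditional probability $(1+2^j\eta)/2$. The objective is therefore at most $z_0-d$. The same calculations apply with $\eta=0$, so
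$$z(P^\theta)=z_0-d,\qquad z(P^0)=z_0.\tag{13}$$

*Step 3: the gap and the estimation of the value.* Write $\mathbb E^0$ and $\mathbb E^\theta$ for expectations when sampling from $P^0$ and $P^\theta$. Choose $\theta$ uniformly and then sample $\Xi$ from $P^\theta$. Let $\mathcal L$ be the density of the resulting law of $\Xi$ with respect to $(P^0)^k$.

If $\theta$ and $\theta'$ agree in exactly $l$ blocks, orthogonality of characters gives
$$P^0\Big(\frac{dP^\theta}{dP^0}\,\frac{dP^{\theta'}}{dP^0}\Big)=1+\frac{l\eta^2}{16}.$$
The $k$th power of this number is at most $q^{rl/2}$. For independent uniform $\theta,\theta'$, the blocks agree independently, each with probability $q^{-r}$. Hence
$$\mathbb E^0\mathcal L^2\le(1+q^{-r/2})^{2M}\le\exp(1/64),\qquad\text{so}\qquad\mathbb E^0(\mathcal L-1)^2\le1/49.\tag{14}$$

By (11), changing one scenario changes $z(\hat P_k)$ by at most $1/(8k)$. By (F1), its variance is at most $1/(256k)$. Moreover, $\mathbb E^0[\mathcal L\,z(\hat P_k)]\le z_0-d$ by (13) and concavity. Using (14) and the Cauchy–Schwarz inequality,
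$$\operatorname{gap}_k(P^0)\ge d-\frac1{112\sqrt k}\ge\frac{3d}4,$$
where we used $d\ge\sqrt{32\ln16}/(256\sqrt k)\ge1/(28\sqrt k)$.

For any estimate $\zeta$ of the optimal value, (14) gives
$$\mathbb E^0|\zeta-z_0|+\mathbb E^0\big[\mathcal L\,|\zeta-z_0+d|\big]\ge d\;\mathbb E^0\min\{1,\mathcal L\}\ge\frac{6d}7 .$$
Its error is therefore at least $3d/7$ on some member of the family.

*Step 4: decisions.* Write the output of a procedure as $tu$, with $u$ arbitrary if $t=0$, and form the functions $\psi_\beta$ from $u$. Fix a block $\beta$ and all components of $\theta$ except $\theta_\beta$. Let $P'$ be obtained from $P^\theta$ by replacing $\eta$ with zero in block $\beta$ only. It does not depend on $\theta_\beta$.

The density of $(P^\theta)^k$ with respect to $(P')^k$ has second moment $(1+\eta^2/16)^k\le q^{r/2}$. The Cauchy–Schwarz inequality and Parseval's identity give
$$q^{-r}\sum_{\theta_\beta}\mathbb E^\theta\hat\psi_\beta(\theta_\beta)\le q^{r/4}\Big(q^{-r}\,\mathbb E'\sum_\vartheta\hat\psi_\beta(\vartheta)^2\Big)^{1/2}\le q^{-r/4}\le\frac1{16}.$$
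By (12) and (13), the error averaged over $\theta$ is at least $15d/16$.

After normalization, all three lower bounds are at least $d/9\ge\delta$. □

**Proof of Theorem 1(b).** Duplicating variables changes neither optimal values nor attainable errors, so we may use instances of smaller dimensions. From now on let $L:=\ln n_1$ and $K:=\ln\min\{1/\varepsilon,\ln n_2\}$. By (2), $K\le\sqrt L$. Choose
$$J=\max\{1,\lfloor K/8\rfloor\},\qquad r=\Big\lfloor\frac L{4J\ln q}\Big\rfloor,\qquad k_0=\lfloor10^{-9}JL/\varepsilon^2\rfloor,$$
with $M$ and $q$ as in Theorem 3. Take $N_0$ sufficiently large.

Since $\ln q\le3J$ and $J\le\sqrt L/8$, we have $r\ge4$ and
$$\frac L{8J}\le r\ln q\le\frac L{4J},\qquad q^{1+Jr}\le\sqrt{n_1}.\tag{15}$$
Also $q^M\le n_2$. Indeed, $q^M=256$ if $J=1$, and otherwise $M\ln q\le8^J\le\exp K\le\ln n_2$. Finally, $M^2\le1/\varepsilon$, so $8M^2r\ln q\le2L/\varepsilon\le k_0$.

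Theorem 3 thus applies with sample size $k_0$, and (15) gives $\delta\ge10\varepsilon$. Since $J\ge K/16$, we have $k_0\ge c_0\kappa$ for $c_0=10^{-9}/32$. The conclusions pass to all $k\le k_0$, by Lemma 1(i) and because a procedure may ignore observations. □

### 5.2. Bounds valid for all dissections

A dissection may use full knowledge of $P$. To cover this case, we let the first stage choose among many independently sampled copies of the hard instance.

**Proof of Theorem 1(c).** Take the normalized instance $P^0$ from the preceding proof, without duplicated variables, and write $z^*=z(P^0)$. It has at most $\sqrt{n_1}$ first-stage variables, and $\operatorname{gap}_{k_0}(P^0)\ge10\varepsilon$. Put $S=\lfloor\sqrt{n_1}\rfloor$. Draw independent scenarios $\xi_{s\rho}=(B_{s\rho},C)$ from $P^0$, for $s,\rho\in[1:S]$.

The new instance has $S$ copies of the first-stage variables. Its first-stage matrix has diagonal blocks $A$ and off-diagonal blocks $E$. Its scenario $s$ consists of $[B_{s1},\dots,B_{sS}]$ and $C$. We claim that, under scenario weights $\omega\in\Delta^S$, its optimal value is
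$$\bar z(\omega)=\min_\rho z_\rho(\omega),\qquad z_\rho(\omega):=z\Big(\sum_s\omega_s\delta_{\xi_{s\rho}}\Big).$$
To see this, write a first-stage decision as a convex combination $\sum_\rho\lambda_\rho x_\rho$, where $x_\rho$ is supported on copy $\rho$ and all $x_\rho$ have the same total mass. Since the entries of $A$ are at most 1, the first-stage cost is at least the corresponding mean of the first-stage costs of the $x_\rho$. Fixed second-stage decisions are feasible for each $x_\rho$, and their cost is affine in $x$. So a single copy is at least as good, which proves the claim.

We have $2S\varepsilon^2\ge n_1^{3/10}$, and both $k_0$ and $\kappa$ are at most $n_1^{1/5}L^{3/2}$. For large $N_0$, therefore, $S\ge c_1\kappa$. By Theorem 1(a) and (F1),
$$\Pr\big(\bar z(e/S)<z^*-2\varepsilon\big)\le S\exp(-n_1^{3/10}).$$

Let $\mathcal N$ be the set of $\omega\in\Delta^S$ with at most $k_0$ nonzero entries, all of them multiples of $1/l$, where $l=\lceil k_0/\varepsilon\rceil$. For large $N_0$,
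$$|\mathcal N|\le(S(l+1))^{k_0}\le n_1^{k_0}\le\exp(n_1^{1/5}L^{5/2}).$$
For fixed $\omega\in\mathcal N$, the numbers $z_\rho(\omega)$ are independent and lie in $[0,1]$. By Lemma 1(i), their means are at most $z^*-10\varepsilon$. Applying (F1) to their average gives
$$\Pr\big(\bar z(\omega)>z^*-9\varepsilon\big)\le\exp(-n_1^{3/10}).$$

For large $N_0$, a union bound provides a realization with $\bar z(e/S)\ge z^*-2\varepsilon$ and $\bar z\le z^*-9\varepsilon$ on $\mathcal N$. Every $\omega$ with at most $k_0$ nonzero entries is within $\ell_1$ distance $k_0/l\le\varepsilon$ of $\mathcal N$. Since $\bar z$ is 1-Lipschitz in this norm,
$$\bar z(\omega)\le z^*-8\varepsilon\le\bar z(e/S)-6\varepsilon.\qquad\square$$

### 5.3. The rounding step cannot be omitted

The last construction adapts the example of Feldman (2016) to problem (1).

**Theorem 4.** *Let $N$ be a positive multiple of 16, let $r\ge1$ be an integer, and put $k=rN/16$. There is a normalized instance with $n_1=N2^r$ and $n_2=2^N$ such that, with probability at least $1-2r\exp(-N/16)$, every minimizer $\hat x$ of $f_{\hat P_k}$ satisfies $f_P(\hat x)\ge z(P)+1/100$.*

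**Proof.** Let $\mathcal C\subset\{0,1\}^N$ be a maximal set of words any two of which agree in at most $3N/4$ positions. Maximality and (F1) give $|\mathcal C|\ge\exp(N/8)$, so $|\mathcal C|\ge8$.

Use (11) with $\varrho=1/16$, first-stage indices $(a,\sigma)\in[1:N]\times\{0,1\}^r$, and second-stage indices $\{0,1\}^N$. A scenario consists of a uniform $\rho\in[1:r]$ and an independent uniform subset $\Omega\subseteq\mathcal C$. It offers the sets $\{(a,\sigma):\sigma_\rho=c_a\}$ for $c\in\Omega$.

Let $k_\rho$ count the sampled scenarios with index $\rho$. Then $\Pr(k_\rho=0)\le\exp(-N/16)$. The probability that their sets $\Omega$ have no common word is
$$\mathbb E(1-2^{-k_\rho})^{|\mathcal C|}\le\frac{\mathbb E\,2^{k_\rho}}{|\mathcal C|}=\frac{(1+1/r)^k}{|\mathcal C|}\le\exp(-N/16).$$
Suppose that neither event occurs for any $\rho$, and choose a common word $c^\rho$ for each $\rho$. Take $t=1/2$ and $u$ uniform on the indices $(a,c^1_a,\dots,c^r_a)$. Its empirical cost is $3/8$, the least value that (11) can take.

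Every empirical minimizer therefore has $t=1/2$, $\nu(u)=0$, and gain $1/4$ in each sampled scenario. For each $\rho$, its vector $u$ gives mass 1 to the set of one word, and mass at most $3/4$ to the set of any other word. Its expected gain is $1/8$, so its true cost is $56/128$.

For comparison, fix $a$, and let every $\sigma_\rho$ be a most frequent bit of $\mathcal C$ at position $a$. The vertex $u=e_{(a,\sigma)}$ has expected gain at least $\frac14(1-2^{-4})$. With $t=1/2$, its cost is at most $51/128$. After normalization, the difference is at least $5/384>1/100$. □

For $r=N\to\infty$, group solutions remain suboptimal by a constant when $k$ has order $\ln n_1\ln n_2$, so uniform convergence fails at that size. On the same instances and at the same $k$, Theorem 2 shows that both the gap and the error of the rounded solution tend to zero.

## 6. Conclusions

For normalized instances of 2(St)³QP with $n_1$, $n_2$ and $1/\varepsilon$ large, random groups with size of order $\varepsilon^{-2}\ln n_1\ln\min\{1/\varepsilon,\ln n_2\}$ give a lower bound and, after rounding, a decision that are both $\varepsilon$-accurate in expectation. Under (2), no sampling procedure improves this order. If also $\varepsilon\ge n_1^{-1/10}$, no choice of groups or weights improves it in the worst case. We have not tried to optimize the constants.

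The exact order remains open when both $1/\varepsilon$ and $\ln n_2$ exceed $\exp\sqrt{\ln n_1}$. For optimized dissections, it also remains open when $\varepsilon<n_1^{-1/10}$.
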